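# Resolution limits for multivariate mixtures of several unknown symmetric components

Claude

*Autonomous unpublished manuscript*

We study mixtures of $m$ translates of an unknown centrally symmetric distribution on $\mathbb R^d$ whose locations lie at small distances of order $\Delta$. For fixed $m$ and $d$ and components with bounded first moment, the local minimax error for the proportions and the rescaled locations has order $\min\{1,n^{-1/2}\Delta^{-r^*}\}$ near almost every configuration. The E-distance estimator, restricted to such a neighborhood, attains this bound. The odd integer $r^*=r^*(m,d)$ is also the exact order up to which the odd moments of the component must vanish for generic local identifiability. We prove that $r^*$ is either the value predicted by counting parameters or the next odd number. We determine it exactly when $d\le2$, when $m\le d+1$, when $m$ is large for a given $d$, and when $d$ is large for a given order. In the last regime the count overstates the number of resolvable components by a factor of order $d$.

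**Keywords and phrases:** Alexander–Hirschowitz theorem, E-distance, Minimax lower bound, Multivariate symmetry, Odd cumulants, Semiparametric mixtures.

## 1. INTRODUCTION

Location mixtures with an unspecified symmetric component describe heterogeneous data without a choice of parametric family. Their univariate theory began with [5] and [15], and a root-$n$ Fourier estimator was given in [8]. Ge, Guo, Wang and Zhang [13] considered the multivariate model

$$G(x)=\sum_{j=1}^m\lambda_jF(x-\mu_j),\qquad x\in\mathbb R^d,\tag{1}$$

where $F$ is symmetric about the origin. For $m=2$ they established identifiability and introduced the E-distance estimator (EDE), which is asymptotically normal under regularity conditions. They argued that using the coordinates jointly improves efficiency. They left open the case $m\ge3$ and the extent to which symmetry is necessary.

These results concern a fixed parameter, and do not say how large the sample must be when the components overlap. Sharp rates for overlapping components are available when the kernel is known [11, 14, 21] or is normal with unknown covariance [7, 21]. In model (1) every even cumulant is a nuisance parameter, and we are not aware of a corresponding result for multivariate mixtures with general $m$.

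In this article we fix $m$ and $d$ and shrink a generic configuration by a factor $\Delta$. We show that it can be estimated consistently, uniformly over a small neighborhood and over components with bounded first moment, if and only if $n\Delta^{2r^*}\to\infty$. Here $r^*$ is the first order at which the odd cumulants determine the parameter locally. The EDE attains the lower bound, so its local rate cannot be improved.

Most of the work lies in finding $r^*$, which depends strongly on the dimension. It equals $4m-3$ on the line, grows like $m^{1/d}$ in fixed dimension $d$, and equals $3$ exactly when $5\le m\le d+1$. Thus five affinely independent components need a sample of smaller order than two components, $\Delta^{-6}$ against $\Delta^{-10}$. In high dimension there is an obstruction that counting parameters does not detect. For fixed $r$ and large $d$, the odd cumulants up to order $r$ resolve only about $d^{r-2}/(r-2)!$ components, while the count suggests $d^{r-1}/r!$. We find the exact threshold.

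The closest earlier work is [1], which classifies the third-order cumulant map of homoscedastic normal mixtures. That map is also ours, so the algebraic criterion for $r^*=3$ is not new. Third cumulants of mixtures with weakly symmetric components also appear in [18]. Our contributions are the higher orders and the semiparametric bounds. Reading a low-signal sample size from the Jacobian of a moment map is an idea from orbit recovery [3], and using the phase of the characteristic function to remove symmetric noise appears in [10]. Our interpolation arguments use the theorem and the Horace method of Alexander and Hirschowitz [2, 6]. Related interpolation results concern surfaces [17, 19] and sums of spaces of forms [4].

Section 2 defines $r^*$ and states the identifiability results. Section 3 gives the lower bound and the matching bound for the EDE. Section 4 contains examples and Section 5 the remaining questions. The proofs are in Appendices A, B and C.

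## 2. MODEL AND IDENTIFIABILITY

Fix $m\ge2$ and $d\ge1$, and let

$$\Theta=\Big\{\theta=(\lambda_1,\dots,\lambda_m,\mu_1,\dots,\mu_m):\ \lambda_j>0,\ \sum_j\lambda_j=1,\ \mu_j\in\mathbb R^d\Big\}.$$

This is an open subset of an affine space of dimension $(d+1)m-1$. Write

$$M_\theta(t)=\sum_j\lambda_je^{t^\top\mu_j},\qquad \log M_\theta(t)=\sum_{k\ge1}\frac{\kappa_k(t;\theta)}{k!},$$

where $\kappa_k$ is a form of degree $k$ in $t$. Throughout, $r$ is a positive odd integer. The coefficients of the odd cumulants define a polynomial map

$$\Phi_r(\theta)=(\kappa_1,\kappa_3,\dots,\kappa_r).$$

Let $r^*=r^*(m,d)$ be the least $r$ for which the differential of $\Phi_r$ is injective somewhere in $\Theta$. Call $\theta$ *regular* if the differential of $\Phi_{r^*}$ is injective at $\theta$. The other points lie in a proper algebraic subset, which has measure zero.

The number $r^*$ measures how much of the symmetry assumption is needed. Let $\mathcal F_r$ be the class of distributions on $\mathbb R^d$ with finite $r$th moments whose mixed moments of orders $1,3,\dots,r$ all vanish.

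**Theorem 2.1.** *If $r\ge r^*$, every regular point has a neighborhood $K$ such that model (1) is identifiable on $K\times\mathcal F_r$. If $r<r^*$, the model is not identifiable on $K\times\mathcal F_r$ for any nonempty open $K\subset\Theta$, even up to relabeling.*

To describe $r^*$, put

$$s_k=\binom{d+k-1}{k},\qquad N_r=1+s_1+s_3+\dots+s_r.$$

The map $\Phi_r$ has $N_r-1$ coordinates, so counting parameters suggests the value

$$r_0=\min\{r:\ (d+1)m\le N_r\}\ge3.$$

For $r\ge3$, let $h_r$ be the coefficient of $z^r$ in

$$\frac{(1-z^3)(1-z^5)\cdots(1-z^{r-2})}{(1-z)^d},\tag{2}$$

where the numerator is $1$ if $r=3$.

**Theorem 2.2.**

*(i) For all $m\ge2$ and $d\ge1$, $r^*\in\{r_0,r_0+2\}$.*

*(ii) $r^*=3$ if and only if $5\le m\le d+1$, and then every $\theta$ with affinely independent locations is regular. If $m\le4$ and $d\ge2$, then $r^*=5$.*

*(iii) If $d=1$, then $r^*=4m-3$. If $d=2$, then $r^*=\max\{r_0,5\}$. For each fixed $d$ and all sufficiently large $m$, $r^*=r_0$. In particular, $r^*\sim\{2(d+1)!\,m\}^{1/d}$ as $m\to\infty$.*

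*(iv) For each $r\ge5$ there is $d_r$ such that, for all $d\ge d_r$ and $m\ge2$,*

$$r^*\le r\quad\Longleftrightarrow\quad m\le N_r-h_r.$$

For $r=5,7,9$ the thresholds in (iv) are $\binom{d+3}{3}$, $\binom{d+5}{5}$ and $\binom{d+7}{7}-d$. For any fixed $r$, as $d\to\infty$,

$$N_r-h_r\sim\frac{d^{r-2}}{(r-2)!},\qquad\text{whereas}\qquad\frac{N_r}{d+1}\sim\frac{d^{r-1}}{r!}.$$

The following explicit conditions decide many further cases.

**Proposition 2.3.** *(a) If $r^*\le r$, then $(d+1)m\le N_r$. If also $d\ge(r-3)/2$, then $m\le N_r-h_r$.*

*(b) Let $d\ge2$ and $r\ge5$. If $(d+1)m\le N_r-(d-1)$ and $m\le N_{r-2}-d$, then $r^*\le r$.*

These three results are proved in Appendix A.

## 3. ESTIMATION LIMITS

### 3.1 Minimax lower bound

Let $P_{\theta,\Delta}=\sum_j\lambda_j\delta_{\Delta\mu_j}$. We observe independent $X_1,\dots,X_n$ with distribution $G=F*P_{\theta,\Delta}$. The component belongs to the class $\mathcal F$ of distributions that are symmetric about the origin and satisfy $\int\|x\|\,dF\le2\sqrt d$. This bound fixes the unit in which $\Delta$ is measured. For $K\subset\Theta$ define

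$$R_n(\Delta,K)=\inf_{\tilde\theta}\ \sup_{\theta\in K,\,F\in\mathcal F}E\|\tilde\theta-\theta\|,$$

where the estimator $\tilde\theta$ may depend on $K$ and $\Delta$. The loss combines the error in the proportions with the error in the locations relative to their spread.

**Theorem 3.1.** *For every $K\subset\Theta$ with nonempty interior, there are $c,\Delta_0>0$ such that*

$$R_n(\Delta,K)\ge c\min\Big\{1,\frac1{\sqrt n\,\Delta^{r^*}}\Big\}\qquad\text{for all }n\ge1,\ 0<\Delta\le\Delta_0.$$

*The bound remains valid if $F$ is also known to be a log-concave finite mixture of normal distributions.*

The proof is in Appendix B.

### 3.2 E-distance estimator

The criterion of [13] extends to $m$ components as

$$\mathcal D_n(\theta)=\frac1{n^2}\sum_{i,i'=1}^n\sum_{j,l=1}^m\lambda_j\lambda_l\Big\{\|X_i+X_{i'}-\Delta(\mu_j+\mu_l)\|-\|X_i-X_{i'}-\Delta(\mu_j-\mu_l)\|\Big\}.$$

Let $\hat\theta_n$ be a measurable minimizer of $\mathcal D_n$ over $K$. Call a compact set $K\subset\Theta$ *admissible* if it has nonempty interior, all its points are regular, and $\Phi_{r^*}$ is one-to-one on it. Every sufficiently small closed ball about a regular point is admissible.

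**Theorem 3.2.** *For every admissible $K$ there are $C,\Delta_0>0$ such that*

$$\sup_{\theta\in K,\,F\in\mathcal F}E\|\hat\theta_n-\theta\|\le C\min\Big\{1,\frac1{\sqrt n\,\Delta^{r^*}}\Big\}\qquad\text{for all }n\ge1,\ 0<\Delta\le\Delta_0.$$

The proof is in Appendix C. Although cumulants determine the exponent, $F$ needs only a first moment, and the criterion does not involve $r^*$.

## 4. EXAMPLES

### 4.1 Values of the exponent

Table 1 follows from Theorem 2.2 and Proposition 2.3. It quantifies the gain from using the coordinates jointly. For ten generic components, the critical sample size is $\Delta^{-74}$ with one coordinate, $\Delta^{-18}$ with two, and $\Delta^{-6}$ with ten.

*Table 1. The exponent $r^*(m,d)$*

| $m$ | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=10$ |
|---|---|---|---|---|---|
| 2 | 5 | 5 | 5 | 5 | 5 |
| 4 | 13 | 5 | 5 | 5 | 5 |
| 5 | 17 | 7 | 5 | 3 | 3 |
| 10 | 37 | 9 | 7 | 5 | 3 |
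| 20 | 77 | 15 | 9 | 7 | 5 |

For a failure of the count beyond order three, take $d=20$ and $1772\le m\le2098$. Then $r_0=5$, but $m>\binom{23}{3}=1771$, so $r^*=7$.

### 4.2 Two cases with large admissible sets

First let $m=2$, with the parameter space of [13], namely $\lambda=\lambda_1<1/2$ and $\mu_1\ne\mu_2$. Put $\sigma=\lambda(1-\lambda)$ and $w=\{\sigma(1-2\lambda)\}^{1/3}(\mu_1-\mu_2)$. The mean $\bar\mu=\sum_j\lambda_j\mu_j$, together with $w\neq0$ and $\sigma$, gives smooth coordinates on this space. The Bernoulli cumulants yield

$$\kappa_3=(w^\top t)^3,\qquad\kappa_5=g(\sigma)(w^\top t)^5,\qquad g(\sigma)=\frac{1-12\sigma}{\{\sigma^2(1-4\sigma)\}^{1/3}}.$$

Since $g'(\sigma)=-\frac23\sigma\{\sigma^2(1-4\sigma)\}^{-4/3}<0$, the map $\Phi_5$ is one-to-one with injective differential. Hence every compact subset $K$ with nonempty interior is admissible, and $R_n(\Delta,K)\asymp\min\{1,n^{-1/2}\Delta^{-5}\}$ for small $\Delta$.

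Next let $5\le m\le d+1$, with affinely independent locations and $\lambda_1<\dots<\lambda_m$. Here $\kappa_3=\sum_j(w_j^\top t)^3$ with $w_j=\lambda_j^{1/3}(\mu_j-\bar\mu)$. Up to scale, the only linear relation among the $w_j$ is $\sum_j\lambda_j^{2/3}w_j=0$.

By Kruskal's theorem [16], if every $k$ of the $w_j$ are independent and $3k\ge2m+2$, then $\sum_jw_j^{\otimes3}$ has only one decomposition into $m$ rank-one terms, up to order. This applies with $k=m-1$. So $\kappa_3$ determines the $w_j$, their linear relation determines the proportions, and $\kappa_1$ then determines the locations. By Theorem 2.2(ii), every compact subset $K$ with nonempty interior is admissible, and $R_n(\Delta,K)\asymp\min\{1,n^{-1/2}\Delta^{-3}\}$ for small $\Delta$.

## 5. DISCUSSION

For generic configurations, one integer determines both how far symmetry can be relaxed to moment conditions and how many observations overlapping components require. On admissible sets and for small $\Delta$, no estimator improves on the worst-case risk of the EDE by more than a constant factor.

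There are three limitations. First, we have not decided between $r_0$ and $r_0+2$ for every pair $(m,d)$. Only finitely many $m$ remain for each $d$, and only finitely many $d$ for each $m$. It is natural to ask whether the conditions of Proposition 2.3(a) are sufficient whenever $r\ge5$. Second, outside the cases of Section 4.2 we have verified admissibility only for small neighborhoods, and separating distant configurations may need higher cumulants. Third, our constants depend on $m$, $d$ and $K$, so the risk bounds do not cover a dimension that grows with $n$.

## APPENDIX A. IDENTIFIABILITY PROOFS

In A.1–A.3 polynomials have complex coefficients. Let $H_k$ be the space of forms of degree $k$ in $d$ variables, so that $\dim H_k=s_k$. Write $\psi_k$ for the part of a polynomial $\psi$ in $H_k$. The *double point* at $x$ is the family of $d+1$ functionals $\psi\mapsto\psi(x)$ and $\psi\mapsto\partial_i\psi(x)$. "Independent" means linearly independent, and "general" means outside a proper algebraic subset.

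Independence is the nonvanishing of some minor. Hence finitely many independence requirements on the same points, each of which can be met, are all met by general points. We also use the following facts.

* **(F1)** If $W$ is a space of polynomials and $a\le\dim W$, then the evaluations at $a$ general points are independent on $W$. This follows by choosing the points one at a time.
* **(F2)** Suppose that $N$ functionals depend on $\tau$, and that $N$ linear combinations of them converge to independent functionals as $\tau\to0$. Then the original functionals are independent for small $\tau\ne0$.
* **(AH)** Let $d\ge2$, let $k\ge3$ be odd, and let $da\le s_k$. The $da$ partial derivatives at $a$ general points of $\mathbb C^d$ are independent on $H_k$, unless $(k,d,a)=(3,5,7)$. This is the odd-degree case of the Alexander–Hirschowitz theorem [2, 6].

### A.1 Reduction to interpolation

Allow $\theta$ to be complex, subject only to $\sum_j\lambda_j=1$. Let $M^+$ and $M^-$ be the even and odd parts of $M_\theta$, and put $T=M^-/M^+=T_1+T_3+\cdots$. The coefficients of $T$ are polynomials in $\theta$. Define

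$$L(\theta)=\{c+\psi-T(\partial)\psi:\ c\in\mathbb C,\ \psi\in H_1\oplus H_3\oplus\dots\oplus H_r\}.\tag{3}$$

Since $T(\partial)\psi$ is even, $\dim L(\theta)=N_r$.

**Lemma A.1.** *At $\theta\in\Theta$, the differential of $\Phi_r$ is injective if and only if the double points at $\mu_1,\dots,\mu_m$ are independent on $L(\theta)$. If they are independent for some complex $\theta$, possibly with zero weights, then $r^*\le r$.*

*Proof.* Let a dot denote differentiation along a tangent vector. The series $T$ is the hyperbolic tangent of the odd part of $\log M_\theta$. Therefore $\dot\Phi_r=0$ if and only if $M^+\dot T=\dot M^--T\dot M^+$ has no terms of degree at most $r$.

Associate with the tangent vector the functional

$$\xi(f)=\sum_j\{\dot\lambda_jf(\mu_j)+\lambda_j\dot\mu_j^\top\nabla f(\mu_j)\}=(\dot M(\partial)f)(0).$$

When no weight is zero, this identifies tangent vectors with the coefficient vectors of those combinations of the double points that vanish on constants. For odd $\psi$,

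$$\xi(\psi-T(\partial)\psi)=\big((\dot M^--T\dot M^+)(\partial)\psi\big)(0).$$

Thus $\dot\Phi_r=0$ exactly when $\xi$ vanishes on $L(\theta)$, which proves the first claim. For the second, the matrix of the double points on (3) is polynomial in $\theta$, and a nonzero polynomial cannot vanish throughout $\Theta$. □

*Proof of Proposition 2.3(a).* The first inequality follows from Lemma A.1. Translating all locations by a fixed vector adds a constant to $\Phi_r$, so we may assume that $T_1=0$.

Let $\rho=r-x^\top\nabla$. This operator multiplies $H_k$ by $r-k$. Its kernel in $L(\theta)$ is therefore

$$U=\{\psi\in H_r:\ T_3(\partial)\psi=T_5(\partial)\psi=\dots=T_{r-2}(\partial)\psi=0\}.$$

The double point at $\mu_j$ is equivalent, by an invertible linear change, to the functionals $(\rho f)(\mu_j)$ and $\nabla f(\mu_j)$. The $m$ functionals of the first kind vanish on $U$. Hence independence forces $m\le N_r-\dim U$.

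The space $U$ is the annihilator of the degree-$r$ part of the ideal $(T_3,\dots,T_{r-2})$. That part is the image of $(g_k)\mapsto\sum_kg_kT_k$, so its dimension is largest for general forms $T_k$. When $d\ge(r-3)/2$, general forms of these degrees are a regular sequence, and the quotient has Hilbert series (2); see [12]. Thus $\dim U\ge h_r$. □

The same decomposition makes the matrix of the double points block triangular. This gives a sufficient condition for their independence when $T_1=0$:

$$\text{the evaluations at the }\mu_j\text{ are independent on }\rho L(\theta),\text{ and the gradients at the }\mu_j\text{ are independent on }U.\tag{4}$$

### A.2 Double points on odd polynomials

Put $V_r=H_3\oplus H_5\oplus\dots\oplus H_r$ and $v_r=\dim V_r=N_r-d-1$. In Lemma A.1 take $\lambda_m=1$, $\mu_m=0$ and all other weights zero. Then $T=0$, and the double point at the origin reads off the constant and linear terms. Consequently,

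$$r^*\le r\quad\text{if }m-1\text{ general double points are independent on }V_r.\tag{5}$$

We use the following degeneration. Suppose that the double point at $x$ is applied to $\sum_j\tau^{\gamma_j}\psi_j$, where the exponents are distinct and the two smallest are $\gamma_j<\gamma_{j'}$. As $\tau\to0$, the gradient divided by $\tau^{\gamma_j}$ tends to $\nabla\psi_j(x)$. The operator $j-x^\top\nabla$ annihilates $\psi_j$, and its value divided by $\tau^{\gamma_{j'}}$ tends to $(j-j')\psi_{j'}(x)$. We call the limiting family $\{\nabla\psi_j(x),\psi_{j'}(x)\}$ a point of *type* $(j,j')$.

**Lemma A.2.** *Let $d\ge2$ and $r\ge5$. Put $e_5=d-2$, and for $r\ge7$ let $e_r$ be the remainder of $s_r$ modulo $d$. If*

$$k\le v_{r-2}\qquad\text{and}\qquad(d+1)k\le v_r-e_r,$$

*then $k$ general double points are independent on $V_r$. For $r\ge7$, independence persists if at most $d-1$ of the double points are replaced by the corresponding families $\nabla\psi_r(x)$.*

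*Proof.* Let $r=5$, and put $A_j=\lfloor(s_j-k)/(d-1)\rfloor\ge0$ for $j=3,5$. Then

$$A_3+A_5\ge\frac{v_5-2k-2(d-2)}{d-1}\ge k-\frac{d-2}{d-1},$$

so $A_3+A_5\ge k$. Set $a_5=\min\{k,A_5\}$ and $a_3=k-a_5\le A_3$. Multiply $a_3$ of the points by $\tau$ and the others by $\tau^{-1}$. Their limits have types $(3,5)$ and $(5,3)$.

On $H_j$ the limits impose $a_j$ gradients and $k-a_j$ evaluations, and $da_j+k-a_j\le s_j$. The exception in (AH) does not occur, because $d=5$ and $a_3=7$ would force $k\le7$ and hence $a_5=k$. So (AH), (F1) and (F2) give the result.

Now let $r\ge7$ and argue by induction. Put $a=\min\{k,\lfloor s_r/d\rfloor\}$ and $b=k-a$. We claim that

$$(d+1)b+a\le v_{r-2},\tag{6}$$

and that $b$ general double points are independent on $V_{r-2}$. Both claims are clear if $b=0$. Otherwise $da=s_r-e_r$, which gives (6). Also $a\ge d-1$, since $s_r\ge s_3\ge d(d-1)$. Thus $(d+1)b\le v_{r-2}-e_{r-2}$. Moreover,

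$$\frac{s_{r-2}^2}{s_rs_{r-4}}\le\frac{r(r-1)}{(r-2)(r-3)}<4,$$

so $s_{r-2}\le2\sqrt{s_rs_{r-4}}\le s_r/d+ds_{r-4}<a+1+dv_{r-4}$. With (6), this gives $(d+1)b<(d+1)v_{r-4}+1$, that is, $b\le v_{r-4}$. The induction hypothesis now proves the claim.

Take general points $y_1,\dots,y_b$ and consider the span of their double points on $V_r$. By Gaussian elimination it has a basis whose components of lowest degree are independent. None of these components has degree $r$, because the double points are independent on $V_{r-2}$. Replacing each $y_l$ by $\tau y_l$ multiplies the components of degree $j$ by $\tau^j$. In the limit we obtain $(d+1)b$ independent functionals that vanish on $H_r$. By (6), their common kernel $W$ in $V_{r-2}$ has dimension at least $a$.

At the other points $x_1,\dots,x_a$ use the functionals $(\rho\psi)(x_l)$ and $\nabla\psi(x_l)$. The former vanish on $H_r$. They are independent on $W$ by (F1), since $\rho$ is injective on $V_{r-2}$. The latter are independent on $H_r$ by (AH). The whole family is therefore independent, and (F2) completes the induction.

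Only the restriction of $\nabla\psi(x_l)$ to $H_r$ was used, and $a\ge\min\{k,d-1\}$. This proves the last assertion. □

Proposition 2.3(b) follows from (5) and Lemma A.2, since $e_r\le d-1$. The next lemma removes the rounding loss in high degree.

**Lemma A.3.** *Fix $d\ge2$. For all sufficiently large $r$, $k$ general double points are independent on $V_r$ whenever $(d+1)k\le v_r$.*

*Proof.* It suffices to treat $k=\lfloor v_r/(d+1)\rfloor$. Put $a=\lfloor s_r/d\rfloor$, $e=s_r-da$ and $b=k-a-e$. Then

$$(d+1)(b+e)\le v_{r-2}-a+e,\qquad(d+1)b=v_{r-4}+s_{r-2}-s_r/d+O(1).\tag{7}$$

As $r\to\infty$, the ratios $s_r/s_{r-2}$ and $v_r/v_{r-2}$ tend to $1$, while $a$ and $s_{r-2}-s_r/d$ tend to infinity.

Compose all functionals with the automorphism of $V_r$ that multiplies $\psi_r$ by $\tau^3$. Use $a$ points $\tau^{-2}x_l$, $e$ points $\tau^{-1}z_l$ and $b$ points $y_l$. In the limit, the first group has type $(r,r-2)$ and the second has type $(r-2,r)$. The third gives double points acting on $V_{r-2}$ alone. On $H_r$ there are $a$ gradients and $e$ evaluations, which are independent by (AH) and (F1).

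It remains to treat $V_{r-2}$. For large $r$, by (7), Lemma A.2 applies in degree $r-2$ with $b+e$ points. So the double points at the $y_l$ and the families $\nabla\psi_{r-2}(z_l)$ are independent. Their common kernel $W$ has dimension $v_{r-2}-(d+1)b-de\ge a$.

Lemma A.2 also applies in degree $r-4$ with $\lfloor v_{r-4}/(d+1)\rfloor-1$ points. These leave a subspace of $V_{r-4}$ of dimension at most $2d+1$, which $2d+1$ further general points reduce to zero. By (7), $b$ exceeds the total number of points so used. Hence $W\cap V_{r-4}=0$, and $\psi\mapsto\psi_{r-2}$ is injective on $W$. By (F1), the $a$ functionals $\psi_{r-2}(x_l)$ are independent on $W$. Now apply (F2). □

### A.3 Proof of Theorem 2.2

Proposition 2.3(a) gives $r^*\ge r_0\ge3$.

If $d=1$, the elements of $V_r$ are $x^3g(x^2)$ with $\deg g<v_r$. By univariate Hermite interpolation, $k$ distinct positive double points are independent whenever $2k\le v_r$. So (5) gives $r^*=r_0=4m-3$. From now on let $d\ge2$.

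*(i)* Put $k=m-1$. Then $(d+1)k\le v_{r_0}$, so Lemma A.2 applies with $r=r_0+2$.

*(ii)* If $r^*=3$, Proposition 2.3(a) gives $m\le N_3-h_3=d+1$. Assume this inequality. Consider any $\theta\in\Theta$ with affinely independent locations, translated to have mean zero.

Suppose that $m\le4$. Varying the weights, and the locations within their span, gives $m^2-1$ parameters. Under these variations $\Phi_3$ stays in a space of dimension $m-1+\binom{m+1}{3}$. For $m=2,3,4$ the two dimensions compare as $3>2$, $8>6$ and $15>13$. The differential is thus noninjective on an open set, and hence everywhere, so $r^*\ge5$. Conversely, for any $d\ge2$ we have $s_3\ge2d$ and $s_5\ge3d$. Lemma A.2 therefore applies with $r=5$ and $k\le3$, and $r^*=5$.

Suppose that $m\ge5$. We check (4) for $r=3$. Here $\rho L(\theta)$ consists of the affine functions, so the first requirement is affine independence. Also $U=H_3$. A relation among the gradients amounts to an identity $\sum_j\ell_ju_j^2=0$, where $u_j=\mu_j^\top t$ and the $\ell_j$ are linear forms.

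Take $u_1,\dots,u_{m-1}$ as part of a coordinate system. Then $u_m=\sum_{i<m}c_iu_i$ with every $c_i\ne0$. Write $\ell_m=\sum_{i<m}\beta_ic_iu_i+\ell'$, where $\ell'$ involves only the other coordinates. The coefficients of the squarefree monomials give $\ell'=0$ and $\beta_i+\beta_j+\beta_l=0$ for all distinct $i,j,l<m$. Since $m-1\ge4$, all $\beta_i$ vanish. The remaining terms $\ell_ju_j^2$ have no monomials in common, so every $\ell_j$ is zero. Thus (4) holds.

*(iii)* For $d=2$ every $e_r$ is zero and $v_r\le3v_{r-2}$. So Lemma A.2 applies whenever $r\ge5$ and $3(m-1)\le v_r$, while (ii) excludes $r^*=3$. For fixed $d$ we have $r_0\to\infty$ as $m\to\infty$, so Lemma A.3 and (5) give $r^*=r_0$ for large $m$. The asymptotic formula follows from $N_r\sim r^d/(2\,d!)$.

*(iv)* Necessity is Proposition 2.3(a). For sufficiency, fix $r$, let $d$ be large, and let $m\le N_r-h_r=O(d^{r-2})$. If $m-1\le v_{r-2}$, Lemma A.2 applies because $v_r$ has order $d^r$. Assume therefore that $m-1>v_{r-2}$. We construct a complex $\theta$ that satisfies (4). Put

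$$q=(r-3)/2,\qquad T^\circ=t_1^3+t_2^5+\dots+t_q^{r-2}.$$

Let $L$ be the space (3) formed with $T^\circ$. The corresponding space $U$ is spanned by the monomials of degree $r$ whose degree in $x_i$ is at most $2i$ for each $i\le q$. Hence $\dim U=h_r$ and $\dim\rho L=N_r-h_r\ge m$.

Let $E$ be the subspace of the first $d'=\lfloor d/2\rfloor$ coordinates. Let $L'\subset L$ be obtained by restricting $\psi$ to degree at most $r-2$ and to these variables. Its dimension $m'$ is asymptotic to $2^{-(r-2)}v_{r-2}$, so $m'<m$ for large $d$. Choose $\mu_1,\dots,\mu_{m'}$ general in $E$, and the other locations general in $\mathbb C^d$.

*The weights.* By (F1), the first $m'$ evaluations form a basis of the dual of $L'$. So there are $\lambda_1,\dots,\lambda_{m'}$ such that

$$\sum_{j\le m'}\lambda_jf(\mu_j)=c\qquad\text{for all }f=c+\psi-T^\circ(\partial)\psi\in L'.$$

Set the other weights to zero. Then $\sum_j\lambda_j=1$. The series $M^--T^\circ M^+$ involves only $t_1,\dots,t_{d'}$, and the display says that it has no terms of degree at most $r-2$. Thus $T$ agrees with $T^\circ$ through degree $r-2$. The term $T_r$ contributes only constants to (3). Therefore $T_1=0$ and $L(\theta)=L$.

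*The evaluations.* The operator $\rho$ is injective on $L'$, so the first $m'$ evaluations are independent on $\rho L'\subset\rho L$. Applying (F1) to their common kernel in $\rho L$ shows that all $m$ evaluations are independent on $\rho L$.

*The gradients.* The space $U$ does not depend on the locations, so it suffices to find one suitable configuration in $E^{m'}\times(\mathbb C^d)^{m-m'}$. Let $E_1\subset E$ be the subspace of coordinates $q+1,\dots,d'$, and let $E_2$ be that of coordinates $d'+1,\dots,d$. Place the first $m'$ points generally in $E_1$ and the others generally in $E_2$.

Let $U_i\subset U$ be spanned by the monomials of degree $r$ that have degree at least $r-1$ in the variables of $E_i$. Elements of $U_1$ have zero gradient on $E_2$, and elements of $U_2$ have zero gradient on $E_1$. So the two groups of points can be treated separately. An element of $U_i$ has the form $f+\sum_lx_lg_l$. Here $x_l$ runs over the variables outside $E_i$, and $f$ and the $g_l$ are arbitrary forms on $E_i$ of degrees $r$ and $r-1$. Its gradient at a point of $E_i$ consists of $\nabla f$ and the values of the $g_l$. By (AH) and (F1), these functionals are independent for up to $c_rd^{r-1}$ general points, for some $c_r>0$. Since $m=O(d^{r-2})$, this is enough for large $d$.

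Thus (4) holds, and Lemma A.1 gives $r^*\le r$. □

### A.4 Proof of Theorem 2.1

We first record a consequence of the definition of $r^*$.

**Lemma A.4.** *Let $r<r^*$ and let $O\subset\Theta$ be nonempty and open. There are $\theta\in O$ with distinct locations and $\epsilon_0>0$ such that, for each $0<\epsilon\le\epsilon_0$, some $\theta'\in O$ satisfies $\|\theta'-\theta\|=\epsilon$ and $\Phi_r(\theta')=\Phi_r(\theta)$.*

*Proof.* Shrink $O$ so that the locations are distinct throughout it. Choose $\theta$ at which the differential of $\Phi_r$ has its largest rank in $O$. Near $\theta$ the rank is constant and less than $\dim\Theta$. By the constant rank theorem, the fiber through $\theta$ contains a nonconstant curve through $\theta$. □

The odd moments of a distribution vanish through order $r$ if and only if its odd cumulants do. Hence, for $F\in\mathcal F_r$, the odd cumulants of $G$ through order $r$ are $\Phi_r(\theta)$. If $r\ge r^*$, they determine $\theta$ near a regular point. Then $F$ is determined as well, because the analytic function $M_\theta(it)$ is nonzero on a dense subset of $\mathbb R^d$.

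If $r<r^*$, take $\theta$ and $\theta'$ from Lemma A.4 with $\epsilon$ small. Their mixing distributions $P$ and $P'$ are different. Let $\check P$ be the reflection of $P$ through the origin, and let $\mathcal N=N(0,I_d)$. Put

$$F=\mathcal N*\check P*P',\qquad F'=\mathcal N*\check P*P.$$

The odd cumulants of both vanish through order $r$, so both belong to $\mathcal F_r$. Finally, $F*P=F'*P'$. □

## APPENDIX B. LOWER BOUND PROOF

*Proof of Theorem 3.1.* Write $r=r^*$. Apply Lemma A.4 with order $r-2$ in the interior of $K$, obtaining $\theta$ and $\theta'$ at distance $\epsilon\le\epsilon_0$. Constants below do not depend on $\epsilon$, $\Delta$ or $n$. Put $P=P_{\theta,\Delta}$, $P'=P_{\theta',\Delta}$ and $Q=P*\check P'$, and define

$$F=\mathcal N*\frac{Q+\check Q}2,\qquad F'=\mathcal N*P*\check P.$$

Both are exactly symmetric. Choose $\Delta_0\le1$ so that $Q$ and $P*\check P$ are supported in the unit ball. Then $F,F'\in\mathcal F$. They are also log-concave, because the Hessian of each negative log-density is $I_d$ minus the covariance matrix of a distribution on the unit ball.

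The two observation laws are

$$G=P*\mathcal N*\frac{Q+\check Q}2,\qquad G'=P*\mathcal N*\check Q.$$

By data processing and convexity,

$$\mathrm{KL}(G\,\|\,G')\le\mathrm{KL}(\mathcal N*Q\,\|\,\mathcal N*\check Q)\le\chi^2(\mathcal N*Q\,\|\,\mathcal N*\check Q).$$

We bound the last term by the usual moment expansion, as in [9, 21]. For odd $k$, the $k$th cumulant of $Q$ is $\Delta^k\{\kappa_k(\cdot;\theta)-\kappa_k(\cdot;\theta')\}$. So all odd moments of $Q$ of order below $r$ vanish, including the mean. By Jensen's inequality, the density of $\mathcal N*\check Q$ is at least $e^{-1/2}\varphi$, where $\varphi$ is the standard normal density. Since $\int\varphi(x-y)\varphi(x-y')/\varphi(x)\,dx=e^{y^\top y'}$, we obtain

$$\chi^2\le e^{1/2}\iint e^{y^\top y'}\,d(Q-\check Q)(y)\,d(Q-\check Q)(y')=4e^{1/2}\sum_{k\ge r,\ k\text{ odd}}\frac1{k!}\Big\|\int y^{\otimes k}\,dQ\Big\|^2.$$

The tensor in the last sum is $\Delta^k\sum_{j,l}\lambda_j\lambda_l'(\mu_j-\mu_l')^{\otimes k}$. For odd $k$ it vanishes at $\theta'=\theta$. By the mean value theorem its norm is at most $\epsilon(C\Delta)^k$, with $C$ independent of $k$. Therefore

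$$\mathrm{KL}(G\,\|\,G')\le C_1\epsilon^2\Delta^{2r}.$$

Take $\epsilon=\min\{\epsilon_0,(2C_1n)^{-1/2}\Delta^{-r}\}$. By Pinsker's inequality, the laws of the two samples are at total variation distance at most $1/2$. For any estimator, $\|\tilde\theta-\theta\|+\|\tilde\theta-\theta'\|\ge\epsilon$. Integrating against the minimum of the two sample densities shows that the two risks sum to at least $\epsilon/2$. Hence $R_n(\Delta,K)\ge\epsilon/4$. □

## APPENDIX C. UPPER BOUND PROOF

*Proof of Theorem 3.2.* Write $r=r^*$. Let $\phi_n$ be the empirical characteristic function, and put $\phi_\vartheta(t)=M_\vartheta(i\Delta t)$. We use the identity [20]

$$\|x\|=\int(1-\cos t^\top x)\,\omega(dt),\qquad\omega(dt)=c_d\|t\|^{-d-1}dt,$$

where $c_d>0$. With $\|\cdot\|_\omega$ denoting the norm of $L^2(\omega)$, it gives

$$\mathcal D_n(\vartheta)=2\|\mathrm{Im}(\phi_n\bar\phi_\vartheta)\|_\omega^2.$$

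Put $\eta_n=\|\phi_n-\phi_G\|_\omega$. The same identity gives

$$E\eta_n^2=\frac1n\int(1-|\phi_G|^2)\,d\omega=\frac{E\|X_1-X_2\|}n\le\frac Cn,$$

uniformly in $\theta\in K$, $F\in\mathcal F$ and $\Delta\le1$. At the true parameter, $\phi_G\bar\phi_\theta=\phi_F|\phi_\theta|^2$ is real. Since $|\phi_\vartheta|\le1$ and $\hat\theta_n$ minimizes $\mathcal D_n$,

$$\|\mathrm{Im}(\phi_G\bar\phi_{\hat\theta_n})\|_\omega\le\|\mathrm{Im}(\phi_n\bar\phi_\theta)\|_\omega+\eta_n\le2\eta_n.\tag{8}$$

We now bound the left side from below. On the ball $B=\{\|t\|\le1/(4\sqrt d)\}$ we have $\phi_F\ge1/2$ for every $F\in\mathcal F$. For small $\Delta$, uniformly in $t\in B$ and $\vartheta\in K$, we also have $|\phi_\vartheta|\ge1/2$ and $|\arg\phi_\vartheta|\le\pi/4$. Hence

$$\|\mathrm{Im}(\phi_G\bar\phi_\vartheta)\|_\omega\ge c\,\|\arg\phi_\theta-\arg\phi_\vartheta\|_{L^2(B)}.$$

The function $\log M_\vartheta(z)$ is jointly analytic for $z$ near zero and $\vartheta$ near the convex hull of $K$. Its Taylor expansion therefore gives, uniformly on $B$,

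$$\arg\phi_\theta-\arg\phi_\vartheta=\sum_{k\le r,\ k\text{ odd}}\frac{(-1)^{(k-1)/2}\Delta^k}{k!}\{\kappa_k(t;\theta)-\kappa_k(t;\vartheta)\}+O(\Delta^{r+2}\|\theta-\vartheta\|).$$

All norms on the polynomials of degree at most $r$ are equivalent. So the sum has $L^2(B)$ norm at least $c\Delta^r\|\Phi_r(\theta)-\Phi_r(\vartheta)\|$.

Admissibility implies that $\|\Phi_r(\theta)-\Phi_r(\vartheta)\|\ge c\|\theta-\vartheta\|$ on $K$. Indeed, a sequence of pairs along which the ratio tends to zero would yield, by compactness, either two distinct points with the same image or a unit vector in the kernel of the differential.

For $\Delta_0$ small enough the remainder is absorbed, and

$$\|\mathrm{Im}(\phi_G\bar\phi_\vartheta)\|_\omega\ge c\Delta^r\|\theta-\vartheta\|\qquad\text{for all }\theta,\vartheta\in K.$$

With (8), this gives $E\|\hat\theta_n-\theta\|\le Cn^{-1/2}\Delta^{-r}$. The error is also at most the diameter of $K$, which completes the proof. □
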